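# The Convergence Of Monte Carlo Policy Iteration Is Undecidable Below A Critical Amount Of Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo policy iteration simulates one trajectory of the current policy, updates a table of values at the visited states, and then improves the policy. Winnicki and Srikant proved that it converges when the improvement step uses enough lookahead, and recent counterexamples show that closely related schemes can fail without lookahead. It remains to determine on which MDPs the method converges, and how much lookahead a given MDP needs. We prove that neither question has an algorithmic answer. Fix a rational discount factor $\alpha$ and a lookahead depth $H\ge1$. If $\alpha+\alpha^H\le1$, the first-visit algorithm converges on every finite MDP. If $\alpha+\alpha^H>1$, it is undecidable whether it converges. This holds for the stochastic tabular algorithm itself, with uniform exploring starts and stepsizes $1/(k+1)$, on episodic MDPs with a fixed number of states.

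## 1 INTRODUCTION

Programs such as AlphaZero learn state values from the returns of complete trajectories and choose actions by searching ahead with those values. Without function approximation, this is policy iteration with Monte Carlo evaluation along a single trajectory. Its convergence was posed as an open problem by Tsitsiklis (2002) and, for action values, by Sutton and Barto (2018). Winnicki and Srikant (2023) proved convergence under a lower bound on the lookahead. For complete returns their condition is
$$\alpha^{H-1}\Big(1+\frac{2}{1-\alpha}\Big)<1 .$$
At $\alpha=0.99$ it asks for a search of depth 529, whatever the MDP.

The cost of search can grow exponentially with its depth. One would therefore like a criterion that takes a known MDP and an affordable depth and says whether the algorithm converges. We show that no such criterion exists. The condition above can be weakened to $\alpha+\alpha^H\le1$. At every smaller depth, including ordinary greedy improvement, the learning dynamics can run an arbitrary program, and they converge if and only if the program halts.

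### 1.1 Main Contributions

**Undecidability Of Convergence.** Whenever $\alpha+\alpha^H>1$, we convert any two-counter machine into an episodic MDP. If the machine halts, the algorithm converges almost surely from every initial vector. Otherwise, from a fixed initial vector, it stays far from the optimal values forever, with probability as close to one as desired. The machine affects only the actions available at one state. A short complementary argument gives convergence on all MDPs when $\alpha+\alpha^H\le1$. Thus, for each rational $\alpha$ and each $H$, the convergence problem is either trivial or undecidable.

**Extension To The Choice Of Lookahead And To Finite-Time Bounds.** No algorithm can distinguish MDPs on which every depth works from MDPs on which the worst-case bound on the depth is tight. Moreover, on the instances that do converge, the number of trajectories needed is not bounded by any computable function of the size of the instance.

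### 1.2 Related Works

Tsitsiklis (2002) proves convergence when all states are updated at the same rate, and Liu (2021) treats stochastic shortest paths. Wang et al. (2022) and Lubars et al. (2021) allow trajectory-based updates under acyclicity assumptions. Delattre and Fournier (2025) prove convergence of the first-visit action-value algorithm for $\alpha<1/2$. Our Theorem 1 combines their one-sided error estimate with the lookahead of Winnicki and Srikant (2023). See Efroni et al. (2019) for lookahead in policy iteration without trajectory-based updates.

Unequal update frequencies can cause failure (Bertsekas and Tsitsiklis, 1996, Example 5.12). Oliviers and Vinnicombe (2026) give action-value examples that become stuck on a boundary between policies, with mean-field analysis and simulations for the first-visit case. One part of our construction uses the same kind of trapping. Chen (2026) gives a computer-assisted proof of nonconvergence when one state, drawn nonuniformly, is updated per iteration. That paper asks for a necessary and sufficient condition that excludes such behavior. For first-visit updates, we show that no decidable condition characterizes convergence.

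Undecidability is known for piecewise-constant flows (Asarin et al., 1995), for global convergence of piecewise affine maps (Blondel et al., 2001), and for stability of constrained random walks (Gamarnik, 2002). We borrow the restarting counter machine of Blondel et al. and the two-phase clock of Branicky (1995). The closest result on learning is that of Andrade et al. (2022), who prove that continuous-time replicator dynamics are Turing complete and leave the corresponding discrete algorithm open. We know of no earlier undecidability theorem for the convergence of a tabular reinforcement learning algorithm.

## 2 BACKGROUND

We consider an MDP with finite state space $\mathcal S$, finite action sets, costs $g(i,u)\in[0,1]$, transition probabilities $P_{ij}(u)$, and a rational discount factor $\alpha\in(0,1)$. With probability $1-\sum_jP_{ij}(u)$ the trajectory terminates and incurs no further cost. The MDP is *episodic* if trajectories terminate almost surely under every policy.

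The discounted cost of a policy $\mu$ is $J^\mu$, and $J^*=\min_\mu J^\mu$. The Bellman operators are $T_\mu J=g_\mu+\alpha P_\mu J$ and $TJ=\min_\mu T_\mu J$. Given a vector $V$, the *score* of action $u$ at state $i$ is
$$g(i,u)+\alpha\sum_jP_{ij}(u)\,(T^{H-1}V)(j).$$
The $H$-step lookahead policy chooses an action of least score, taking the first listed action in case of a tie. For $H=1$ it is the greedy policy.

A *counter machine* has finitely many control states and a vector $\nu$ of nonnegative integer counters. An *instruction* is attached to a pair consisting of a control state $s$ and a pattern that specifies which counters are zero. It gives the next control state $s'$ and an increment $\Delta$ with entries in $\{-1,0,1\}$, and it never decrements a zero counter. Each pair has at most one instruction, and the machine halts when there is none. It is undecidable whether a two-counter machine halts from its initial state with zero counters (Minsky, 1967).

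## 3 THE CONVERGENCE PROBLEM FOR FIRST-VISIT TRAJECTORY-BASED POLICY ITERATION

**Algorithm:** We study the tabular algorithm of Winnicki and Srikant (2023) with complete returns, which is $m=\infty$ in their notation.

> **Algorithm 1: First-Visit Monte Carlo Policy Iteration With Lookahead**
>
> **Input:** $V_0$, $H$, a starting distribution $p$, and stepsizes $\gamma_k$. For $k=0,1,\dots$:
>
> 1. Let $\mu_{k+1}$ be the $H$-step lookahead policy for $V_k$.
> 2. Draw a state from $p$ and follow $\mu_{k+1}$. Let $\mathcal D_k$ be the set of visited states, and let $G_k(i)$ be the discounted cost from the first visit to $i$ onward.
> 3. Set $V_{k+1}(i)=(1-\gamma_k)V_k(i)+\gamma_kG_k(i)$ for $i\in\mathcal D_k$. Leave the other entries unchanged.

We say that the algorithm *converges* on an MDP if, for every $V_0$, we have $V_k\to J^*$ almost surely.

**Assumption 1.**

(a) $p(i)>0$ for every state $i$.

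(b) The stepsizes $\gamma_k\in(0,1]$ are deterministic, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2<\infty$.

(c) $\gamma_k\le C/(k+1)$ for a constant $C\ge1$.

Parts (a) and (b) are the usual conditions of exploring starts and noise averaging. Part (c) is needed only for undecidability, and it includes the standard choice $\gamma_k=1/(k+1)$.

**Theorem 1.** *Suppose that $\alpha+\alpha^H\le1$. Under Assumption 1(a,b), Algorithm 1 converges on every MDP.*

Our main result covers all the remaining values of $\alpha$ and $H$.

**Theorem 2.** *Suppose that $\alpha+\alpha^H>1$, and fix $C\ge1$ and $\delta\in(0,1)$. There are a finite set $\mathcal S$, a rational vector $V^\circ\in[0,1]^{\mathcal S}$, and a computable map from two-counter machines $\mathsf M$ to episodic MDPs on $\mathcal S$ with rational data. These MDPs differ only in the actions at one state. For uniform $p$ and any stepsizes satisfying Assumption 1(b,c), the following hold.*

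*(a) If $\mathsf M$ halts, Algorithm 1 with depth $H$ converges.*

*(b) If $\mathsf M$ does not halt, and Algorithm 1 with depth $H$ starts at $V^\circ$, then with probability at least $1-\delta$,*
$$\|V_k-J^*\|_\infty\ge\tfrac12\ \text{ for all }k,\qquad \|J^{\mu_k}-J^*\|_\infty\ge1\ \text{ for infinitely many }k.$$

*(c) With any depth $H'<H$, Algorithm 1 converges whether or not $\mathsf M$ halts.*

Appendices A–F contain the proofs. Together with Minsky's theorem, these results give a dichotomy.

**Corollary 1.** *Fix $\alpha$ and $H$, and use uniform starts and $\gamma_k=1/(k+1)$. The problem of deciding whether Algorithm 1 converges on a given rational episodic MDP is decidable if and only if $\alpha+\alpha^H\le1$.*

In particular, convergence with ordinary greedy improvement is undecidable for every rational $\alpha>1/2$.

### 3.1 Proof Idea

The MDP has three parts.

**The computer.** Suppose that all returns from a state $x$ are zero. Each visit multiplies $V(x)$ by $1-\gamma_k$, so $-\log V(x)$ is a weighted count of visits. A greedy decision can compare such counts, and it also determines which states are visited next. Differences of the counts therefore follow a flow with piecewise-constant velocity, which we design to simulate a counter machine.

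**The trap.** A group of identical states chooses between a good action and a bad one. The choice depends on the sign of a quantity $D=F-A-\theta$, where $F$ and $A$ are value estimates and $\theta$ is a constant. Trajectories enter the trap through one of two ports, and the port determines how often $F$ and $A$ are updated. If a particular port, called the live port, is always used, then $D$ stays near zero and $F$ stays far from its optimal value. This requires $\theta<1$, which can be arranged because $\alpha+\alpha^H>1$.

**The switch.** One state selects the port. It selects the live port exactly when $\pm D<z/50$, where $z$ is a signal from the computer. While the machine runs, $z$ is positive and tends to zero slowly enough to outweigh $|D|$. After the machine halts, $z$ eventually becomes negative and the trap releases the iterates.

### 3.2 Novelty Of The Proof Technique

Earlier simulations of machines by flows choose the vector field freely. Here the dynamics are those of a fixed stochastic algorithm, which creates three difficulties.

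1. An action reads the values of the same states that it goes on to visit. Buffer states let us choose the comparisons and the visit probabilities separately.
2. Unbounded counters must survive infinitely many noisy updates. In logarithmic coordinates, all the noise forms one convergent martingale.
3. The values that store the computation tend to zero, but they must control an error of constant size. The trap amplifies them, because it holds two actions with different true values at an almost exact tie.

**Remarks:** The vector $V^\circ$ can be replaced by zero if costs may be negative and depend on the next state. Indeed, the shaped costs $g(i,u)+\alpha V^\circ(j)-V^\circ(i)$ of Ng et al. (1999), with $V^\circ=0$ at termination, translate all returns and iterates by $-V^\circ$. Also, parts (b) and (c) show that increasing the lookahead can destroy convergence.

## 4 EXTENSIONS TO THE CHOICE OF LOOKAHEAD AND TO FINITE-TIME BOUNDS

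In this section, starts are uniform and $\gamma_k=1/(k+1)$.

### 4.1 The Amount Of Lookahead That An MDP Needs

Define the *safe depth* of an MDP as the least $H_0$ such that Algorithm 1 converges at every depth $H\ge H_0$. By Theorem 1, it is at most
$$H_\alpha:=\Big\lceil\frac{\log(1-\alpha)}{\log\alpha}\Big\rceil .$$

**Corollary 2.** *Let $\alpha>1/2$. No algorithm distinguishes MDPs of safe depth $1$ from MDPs of safe depth $H_\alpha$.*

*Proof.* Apply Theorem 2 with $H=H_\alpha-1$. Smaller depths converge by part (c), and larger depths converge by Theorem 1. The safe depth is thus $1$ if $\mathsf M$ halts and $H_\alpha$ otherwise. ∎

For example, take $\alpha=0.99$. Any computable rule that always returns an upper bound on the safe depth must return at least 459 on some MDP where every depth works.

### 4.2 Finite-Time Bounds

**Corollary 3.** *Let $\alpha+\alpha^H>1$. There is no computable function $K$ with the following property: whenever a rational episodic MDP and a vector $V_0$ have description length $\ell$, and Algorithm 1 converges on that MDP,*
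$$\mathbb P\big(\|V_k-J^*\|_\infty<\tfrac12\text{ for some }k\le K(\ell)\big)\ge\tfrac12 .$$

*Proof.* The probability can be computed to within $1/10$ by enumerating finite trajectories, since episodes terminate and all the arithmetic is rational. Use Theorem 2 with $\delta=1/4$ and $V_0=V^\circ$. The probability would be at least $1/2$ when $\mathsf M$ halts and at most $1/4$ otherwise, so we could decide halting. ∎

## 5 CONCLUSION

For first-visit Monte Carlo policy iteration, the inequality $\alpha+\alpha^H\le1$ separates guaranteed convergence from undecidability. Below the critical depth, every decidable sufficient condition for convergence must miss some convergent MDPs.

Our construction uses state values, complete returns, a common stepsize of order at most $1/k$, and MDPs with tied optimal actions. We have not proved undecidability for action values, truncated rollouts, per-state sample averages, more slowly decaying stepsizes, or MDPs with a unique optimal policy.

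## References

- Andrade, G. P., Frongillo, R., and Piliouras, G. (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.
- Asarin, E., Maler, O., and Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138.
- Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H., and Tsitsiklis, J. N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 255.
- Branicky, M. S. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138.
- Chen, Y. (2026). Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: A certified counterexample. arXiv:2606.15978.
- Delattre, S. and Fournier, N. (2025). Markov decision processes: On the convergence of the Monte-Carlo first visit algorithm. arXiv:2501.08800.
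- Efroni, Y., Dalal, G., Scherrer, B., and Mannor, S. (2019). How to combine tree-search methods in reinforcement learning. *AAAI*.
- Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27.
- Liu, J. (2021). On the convergence of reinforcement learning with Monte Carlo Exploring Starts. *Automatica*, 129.
- Lubars, J., Winnicki, A., Livesay, M., and Srikant, R. (2021). Optimistic policy iteration for MDPs with acyclic transient state structure. arXiv preprint.
- Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Ng, A. Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.
- Oliviers, O. and Vinnicombe, G. (2026). Exploring starts are not enough: Counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247.
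- Sutton, R. S. and Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, second edition. MIT Press.
- Tsitsiklis, J. N. (2002). On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3.
- Wang, C., Yuan, S., Shao, K., and Ross, K. (2022). On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. *ICLR*.
- Winnicki, A. and Srikant, R. (2023). On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. *AISTATS*. arXiv:2301.09709.

## APPENDIX A: NOISE ESTIMATES

Let $\mathcal F_k$ be the history before trajectory $k$, and let $d_k(i)=\mathbb P(i\in\mathcal D_k\mid\mathcal F_k)\ge p(i)$. The strong Markov property at the first visit to $i$ gives
$$V_{k+1}(i)=V_k(i)+\gamma_kd_k(i)\big(J^{\mu_{k+1}}(i)-V_k(i)\big)+\gamma_kw_k(i),\tag{1}$$
where $E[w_k(i)\mid\mathcal F_k]=0$. Returns lie in $[0,1/(1-\alpha)]$, so
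$$E[w_k(i)^2\mid\mathcal F_k]\le d_k(i)\big(\|V_0\|_\infty+1/(1-\alpha)\big)^2.\tag{2}$$

**Lemma 1.** *(a) Under Assumption 1(a,b), almost surely,*
$$V_k(i)=\sum_{l<k}\pi_{lk}(i)J^{\mu_{l+1}}(i)+o(1),\qquad \pi_{lk}(i):=\gamma_ld_l(i)\prod_{l<j<k}\big(1-\gamma_jd_j(i)\big).$$
*The limit points of $V_k(i)$ lie between the smallest and largest values of $J^\mu(i)$ over the policies used infinitely often.*

*(b) Under Assumption 1(c), let $w_k$ be any scalar martingale differences with $Ew_k^2\le\sigma^2$. For an absolute constant $K$,*
$$E\Big[\sup_k\,(k+1)^{2/3}\Big(\sum_{j\ge k}\gamma_jw_j\Big)^2\Big]\le KC^2\sigma^2 .$$

*Proof.* (a) The tails $R_k=\sum_{j\ge k}\gamma_jw_j(i)$ tend to zero by martingale convergence. By (1), $\hat V_k=V_k(i)+R_k$ satisfies
$$\hat V_{k+1}=(1-\gamma_kd_k(i))\hat V_k+\gamma_kd_k(i)\big(J^{\mu_{k+1}}(i)+R_k\big).$$
Unroll this recursion. Since $\sum_k\gamma_kd_k(i)=\infty$, the weight of any fixed step tends to zero and the total weight tends to one.

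(b) The martingale $M_n=\sum_{j<n}(j+1)^{1/3}\gamma_jw_j$ has second moments at most $C^2\sigma^2\sum_{j\ge1}j^{-4/3}$. Summation by parts gives $|\sum_{j\ge k}\gamma_jw_j|\le2(k+1)^{-1/3}\sup_n|M_n|$. Apply Doob's inequality. ∎

## APPENDIX B: PROOF OF THEOREM 1

Fix a sample path on which Lemma 1(a) holds. Let $\mathcal P$ be the set of policies used infinitely often, and let $e=\max_{\mu\in\mathcal P}\|J^\mu-J^*\|_\infty$. Then $-o(1)\le V_k-J^*\le e+o(1)$, so it suffices to show that $e=0$.

*Step 1:* $e\le\alpha^He/(1-\alpha)$.

*Proof of Step 1:* When $\mu_{k+1}=\mu$, we have $T_\mu T^{H-1}V_k=T^HV_k$, and therefore
$$T_\mu J^*-J^*=(T^HV_k-J^*)-\alpha P_\mu(T^{H-1}V_k-J^*).\tag{3}$$
By monotonicity, the right side is at most $\alpha^He+o(1)$. Thus $T_\mu J^*-J^*\le\alpha^He$ for $\mu\in\mathcal P$. The claim follows from $J^\mu-J^*=(I-\alpha P_\mu)^{-1}(T_\mu J^*-J^*)$.

This settles the case $\alpha+\alpha^H<1$. For $H\ge2$, the monic polynomial $x^H+x-1$ has no rational root in $(0,1)$, so only one case remains.

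*Step 2:* $e=0$ when $H=1$ and $\alpha=1/2$.

*Proof of Step 2:* Suppose that $e>0$. Take any $\mu\in\mathcal P$ and any $i$ with $J^\mu(i)-J^*(i)=e$, and let $\mathcal K=\{k:\mu_{k+1}=\mu\}$. In the identity
$$e=(T_\mu J^*-J^*)(i)+\tfrac12P_\mu(J^\mu-J^*)(i),$$
both terms are at most $e/2$, so both equal $e/2$. The second equality gives a successor $j$ of $i$ with $J^\mu(j)-J^*(j)=e$. The first, together with (3), gives $V_k(j)-J^*(j)\to0$ along $\mathcal K$.

Set $y_0=0$ and $y_{k+1}=(1-\gamma_k)y_k+\gamma_k\mathbf 1\{k\in\mathcal K\}$. Lemma 1(a) gives $V_k(j)-J^*(j)\ge p(j)e\,y_k-o(1)$, so $y_k\to0$ along $\mathcal K$. The sequence increases only at those steps, and by at most $\gamma_k$. Hence $y_k\to0$.

For any fixed $s$, the steps $l\in\mathcal K$ with $l<k$ and $\sum_{l<n<k}\gamma_n\le s$ therefore have total stepsize $o(1)$. All older steps have total weight at most $\exp(-p(i)s)$ in Lemma 1(a). Consequently $\sum_{l\in\mathcal K,\,l<k}\pi_{lk}(i)\to0$.

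This applies to every pair $(\mu,i)$ attaining $e$. It follows that $V_k-J^*\le e'+o(1)$ for some $e'\in[0,e)$. Repeating Step 1 with this bound gives $e\le e'$, a contradiction. ∎

## APPENDIX C: A FLOW THAT SIMULATES A COUNTER MACHINE

The first lemma is the restarting construction of Blondel et al. (2001).

**Lemma 2.** *From a two-counter machine $\mathsf M$ one can compute a four-counter machine $\mathsf C$ with the following properties. If $\mathsf M$ halts, then $\mathsf C$ halts from every configuration. Otherwise $\mathsf C$ runs forever from control state $1$ with zero counters.*

*Proof.* State 1 is a new reset state. In it, $\mathsf C$ empties counters 1 and 2 and transfers counter 4 to counter 3. It then increments counter 3 and enters the initial state of $\mathsf M$. In a state of $\mathsf M$, it returns to state 1 if counter 3 is zero. Otherwise it performs one step of $\mathsf M$, halting if $\mathsf M$ does, and moves one unit from counter 3 to counter 4.

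Any infinite run completes infinitely many resets, and so simulates $\mathsf M$ from its initial configuration for arbitrarily long. Conversely, the run from state 1 can halt only if $\mathsf M$ does. ∎

Number the control states and, separately, the instructions of $\mathsf C$ by integers in $\{1,\dots,n\}$. Put $L=100n$. We encode $\mathsf C$ by a point $u\in\mathbb R^8$. The pair $(u_1,u_2)$ is a clock, $u_3$ holds a control state, $u_4$ holds an instruction, and $u_5,\dots,u_8$ hold the counters.

Let $\Lambda=\{-2L-\frac12,-2L+\frac12,\dots,2L+\frac12\}$. We call $m\in\Lambda^8$ an *$\varepsilon$-reading* of $u$ if, for all $i$ and all integers $|j|\le2L$,
$$u_i>j+\varepsilon\implies m_i>j,\qquad u_i<j-\varepsilon\implies m_i<j .$$
Every point has a $0$-reading. An $\varepsilon$-reading of $u$ is an $(\varepsilon+\|u-u'\|_\infty)$-reading of $u'$.

A reading is of *fetch* type if $m_1m_2>0$ and of *execute* type otherwise. It is *legal* if
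$$L-5\le|m_1|+|m_2|\le L+5,\qquad m_3,m_4\in[0,10n+10],$$
and the condition for its type holds:

- *Fetch.* We have $|m_3-10s|<3$ for a control state $s$. Each of $m_5,\dots,m_8$ has absolute value below $3$ (read as zero) or exceeds $3L/4$ (read as positive). The state $s$ and this pattern have an instruction $\iota$.
- *Execute.* We have $|m_4-10\iota|<3$ for an instruction $\iota$. Let $s'$ and $\Delta$ be its next state and increment.

Define a velocity $v(m)\in\{-1,0,1\}^8$, equal to zero on illegal readings. On legal readings, set $(v_1,v_2)=(-\operatorname{sgn}m_2,\operatorname{sgn}m_1)$ and
$$\text{fetch: }\ v_4=\operatorname{sgn}(10\iota-m_4);\qquad\text{execute: }\ v_3=\operatorname{sgn}(10s'-m_3),\quad(v_5,\dots,v_8)=\Delta .$$
The remaining coordinates are zero.

An *$\varepsilon$-path* is a continuous, piecewise linear function on an interval starting at $0$, with right derivative $v(m(t))$. Here $m(t)$ is a right-continuous step function and is an $\varepsilon e^{-t}$-reading of $u(t)$. Let
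$$u^\circ=(L-1,1,10,10,0,0,0,0).$$

**Lemma 3.** *There is an absolute constant $\varepsilon_0>0$ for which the following hold.*

*(a) If $\mathsf M$ halts, then for every finite $\varepsilon$, every $\varepsilon$-path has legal readings for only a finite total time.*

*(b) If $\mathsf M$ does not halt, every $\varepsilon_0$-path with $\|u(0)-u^\circ\|_\infty\le\varepsilon_0$ has only legal readings.*

*Proof.* In Steps 1 and 2 we consider an $\varepsilon_0$-path whose readings are legal on $[0,\tau)$, where $\tau\le\infty$. The constants in $O(\cdot)$ are absolute, and $\varepsilon_0$ is sufficiently small.

*Step 1:* The clock divides time into alternating fetch and execute phases. For some $\rho\in[L-7,L+7]$, the $j$th complete phase lasts $\rho+O(\varepsilon_02^{-j})$, and the gap after it lasts $O(\varepsilon_02^{-j})$.

*Proof of Step 1:* Legality gives $\rho(t):=|u_1(t)|+|u_2(t)|\in[L-7,L+7]$. Call $t$ a gap time if $\min(|u_1|,|u_2|)\le\varepsilon_0e^{-t}$. When one clock coordinate is near zero, the other is large and its sign is read correctly. The small coordinate therefore crosses zero at unit speed, in the counterclockwise direction. A gap beginning at time $t$ thus lasts at most $2\varepsilon_0e^{-t}$.

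Between gaps both signs are read correctly, $\rho(t)$ is constant, and the clock traverses one quadrant. These intervals are the phases. A complete phase beginning at $t$ lasts $\rho(t)+O(\varepsilon_0e^{-t})$, which is at least $L-8$. The bounds on the gaps therefore decrease geometrically. Since $\rho(t)$ changes only in gaps, and at speed at most 2, the claim holds with $\rho=\lim_{t\uparrow\tau}\rho(t)$.

*Step 2:* A complete fetch phase and the following execute phase decode the same instruction. When the latter is complete, $u_3=10s'+O(\varepsilon_0)$. After $j$ such pairs, with increments $\Delta_1,\dots,\Delta_j$, the vector $(u_5,\dots,u_8)$ has changed by
$$\rho(\Delta_1+\dots+\Delta_j)+O(\varepsilon_0),\tag{4}$$
uniformly in $j$.

*Proof of Step 2:* During a fetch phase, $u_3$ and the counters are constant. Two readings of the same coordinate value differ by at most 1, so the decoded instruction $\iota$ is constant too. The coordinate $u_4$ moves toward $10\iota$ at unit speed whenever it is more than $\varepsilon_0$ away. Its initial distance is at most $10n+1<L/2$, so it finishes within $\varepsilon_0$ of $10\iota$.

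It moves by $O(\varepsilon_0)$ in the next gap and is constant in the execute phase, which therefore decodes $\iota$. The same argument brings $u_3$ to $10s'$. Finally, (4) follows by summing the errors in Step 1.

*Step 3:* Part (a) holds.

*Proof of Step 3:* Suppose that the legal time is infinite. Delete the illegal intervals, on which $u$ is constant. Time only decreases under this deletion, so the result is still an $\varepsilon$-path. After discarding an initial segment, it is an $\varepsilon_0$-path with only legal readings.

At its first complete fetch phase, let $\nu_0$ be a nearest integer vector to $(u_5,\dots,u_8)/\rho$. Set $\nu_j=\nu_0+\Delta_1+\dots+\Delta_j$. By (4), the counter coordinates in the corresponding fetch phase are within $\rho/2+1$ of $\rho\nu_j$.

A coordinate read as zero has absolute value at most 4, so its entry in $\nu_j$ is zero. A coordinate read as positive is at least $3L/4-1>\rho/2+1$, so its entry is positive. The decoded control states and the vectors $\nu_j$ thus form an infinite run of $\mathsf C$. This contradicts Lemma 2.

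*Step 4:* Part (b) holds.

*Proof of Step 4:* The initial reading is legal. Suppose that there is a first illegal time $\tau$. Steps 1 and 2 apply up to $\tau$, with $\rho=L+O(\varepsilon_0)$. The initial fetch phase has about $L-1$ time units available, which is enough for Step 2.

By induction over the phases, using (4), the decoded instructions follow the infinite run of $\mathsf C$ from state 1 with zero counters. More precisely, up to and including time $\tau$:

- in fetch phases and gaps, $(u_3,u_5,\dots,u_8)$ is within $O(\varepsilon_0)$ of $(10s,\rho\nu)$ for a configuration $(s,\nu)$ of this run;
- in execute phases and gaps, $u_4$ is within $O(\varepsilon_0)$ of $10\iota$ for an instruction $\iota$;
- at all times, $\rho(t)=L+O(\varepsilon_0)$, and $u_3,u_4$ are within $O(\varepsilon_0)$ of $[10,10n]$.

Outside gaps, the type of the reading agrees with the phase. Every configuration of an infinite run has an instruction. Hence $m(\tau)$ is legal, a contradiction. ∎

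## APPENDIX D: CONSTRUCTION OF THE MDP

Unspecified costs are zero, and any unassigned transition probability leads to termination. We will choose rational parameters in the order $q,N,\zeta,\lambda$. None of them depends on $\mathsf M$. Put $\eta=1/200$.

A *wire* to a state $i$ is a deterministic path of $H-1$ new states leading to $i$. To *send to* $i$ means to move to the beginning of its wire, or directly to $i$ if $H=1$. Sending to $i$ with probability $P$ contributes exactly $\alpha^HPV(i)$ to the score of an action.

### D.1 The Trap

The trap contains *clones* $f_1,\dots,f_N$ and a state $a$. Moving to the *cloud* means moving to a uniformly random clone. The cloud has a wire whose last transition makes this random choice. Each decision state of the trap has two actions, *good* and *bad*, listed in this order.

**Case $H\ge2$.** Choose $q\in(0,1)$ such that
$$h:=q\alpha,\qquad\theta:=\frac{1-h}{q\alpha^H}\qquad\text{satisfy}\qquad\theta<1<\theta(1+h).$$
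This is possible because $\theta<1$ at $q=1$ and $\theta\to\infty$ as $q\to0$: take $q$ slightly above the point where $\theta=1$.

Add a deterministic path $y_1\to\dots\to y_{H-1}=a$. From $a$, move to the cloud with probability $q$. At a clone, the good action moves to $y_1$. The bad action costs $1-h$ and moves to the cloud with probability $q$. Set $\chi=1$.

**Case $H=1$.** Since $\alpha>1/2$, we can choose $q\in(2/3,1)$ with $1-\alpha<\alpha(2q-1)$. Put $q_N=3(1-q)/N$. The clones and $a$ are all decision states, with the same actions.

The good action moves to the cloud with probability $q$. The bad action costs $1-\alpha(1-q_N)$. It moves to the cloud with probability $1-q$ and to $a$ with probability $q-q_N$. Set
$$h=\chi=\frac{q-q_N}{2q-1},\qquad\theta=\frac{1-\alpha(1-q_N)}{\alpha(2q-1)} .$$

In both cases, for large $N$,
$$0<\theta<1,\qquad h+\theta>1,\qquad h\le2,\qquad1\le\chi\le2 .$$
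Define
$$F=\frac1N\sum_{j=1}^NV(f_j),\qquad A=\chi V(a),\qquad D=F-A-\theta .$$
The decision states have identical actions, so they always make the same choice. At $V=J^\mu$, the pair $(A,F)$ equals $(0,0)$ if that choice is good and $(h,1)$ if it is bad.

### D.2 The Computer

The *registers* $x_0,\dots,x_8$ and the *outputs* $o_1,o_2$ terminate immediately. For $0\le i\le8$, a *buffer* $b_i$ moves to $x_i$ with probability $1/2$. A further buffer $b_9$ moves to $o_1$ with probability $1/2$.

When the register values are positive, they encode the point
$$u_i(V)=u_i^\circ+\log_2\frac{V(x_0)}{V(x_i)},\qquad1\le i\le8 .$$
For $m\in\Lambda^8$, define the linear form
$$S(m,V)=\sum_{i=1}^8\sum_{|j|\le2L}\operatorname{sgn}(m_i-j)\big(2^{\,j-u_i^\circ}V(x_i)-V(x_0)\big).\tag{5}$$
Write it as $S^*\sum_{i=0}^8s_i(m)V(x_i)$, where the integer $S^*$ is large enough that $|s_i(m)|\le1$ for all $i$ and $m$.

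The *controller* is a state with one action for each $m\in\Lambda^8$. With $v_0=0$, action $m$ sends

- to $x_i$ with probability $\eta(1+s_i(m))$, for $0\le i\le8$;
- to $b_i$ with probability $2\eta(2-s_i(m)+v_i(m))$, for $0\le i\le8$;
- to $b_9$ with probability $1/2$, if $m$ is illegal.

These probabilities are nonnegative and sum to at most $72\eta+1/2<1$. The total probability of reaching $x_i$ is $\eta(3+v_i(m))$, in which $s_i(m)$ has cancelled. The controller is the only state whose actions depend on $\mathsf M$.

### D.3 The Switch

Every action of the *switch* uses one of two ports.

- *Port F* costs nothing and sends to the cloud with probability $1/4$.
- *Port A* costs $\alpha^H\theta/4$ and sends to $a$ with probability $\chi/4$.

The contribution of port F to the score exceeds that of port A by $\alpha^HD/4$. The *live port* is F if $H\ge2$ and A if $H=1$. Let $X=\{x_0,\dots,x_8,o_2\}$. The switch has the following actions, in this order.

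1. Use the other port, and send to $o_1$ with probability $\eta$.
2. For each $x\in X$, *probe* $x$: use the other port, send to $o_2$ with probability $\eta$, and send to $x$ with a further probability $\eta$.
3. Use the live port, and send to $o_2$ with probability $\eta$.

Put $z=\min\{V(o_1)-V(o_2),\ \min_{x\in X}V(x)\}$. Comparing scores shows that the live port is used exactly when
$$D<4\eta z\quad(H\ge2),\qquad\qquad-D<4\eta z\quad(H=1).\tag{6}$$
Moreover, $x_i$ is not probed when $V(o_2)<V(x_i)$, since probing $o_2$ then has a smaller score.

### D.4 Starting Distribution And Initial Vector

Give the states the following weights $\omega$.

| State | Weight |
|---|---|
| switch, controller, each register | $1$ |
| each buffer | $10$ |
| $o_1$ | $3$ |
| $o_2$ | $8.1$ |
| $a$ | $\bar n/N$, where $\bar n=1/(1-q)$ |
| each other trap state, and each state on the wire to the cloud | $N^{-3}$ |

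State $i$ receives starting probability $\lambda\omega(i)$, shared equally among $i$ and the states of its wire if it has one. The remaining probability goes to an *idle* state, which terminates immediately. The MDP is episodic. Choosing good actions and port F incurs no cost, so $J^*=0$.

Let $V^\circ$ equal $1$ at the clones, the registers and $o_1$. Let $V^\circ(o_2)=1/4$ and $V^\circ(a)=(1-\theta)/\chi$. All other entries are zero.

We make two reductions.

*Uniform starts.* Write the starting probabilities as $n_i/n_*$ with positive integers $n_i$. For each $i$, add $n_i-1$ new states that move to $i$ at no cost and cannot be entered. Uniform starts on the enlarged MDP give the same law for the iterates on the original states. By Lemma 1(a), the new values also converge whenever the policies are eventually optimal. It therefore suffices to analyze the distribution above, provided that we prove eventual optimality of the policies in parts (a) and (c).

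*Small stepsizes.* We may assume that $\gamma_k\le1/2$ for all $k$. This holds from $k_0=\lceil2C\rceil$ onward, and the shifted stepsizes still satisfy Assumption 1. For parts (a) and (c), condition on $V_{k_0}$. For part (b), the first $k_0$ trajectories all start at the idle state with probability $1-O(\lambda)$, and then $V_{k_0}=V^\circ$.

### D.5 A Common Bound On The Noise

Take $\lambda\le1/(54C)$, and put
$$\tilde\gamma_k=-\log_2(1-\gamma_k)\in[\gamma_k,2\gamma_k],\qquad\Gamma_k=\sum_{j<k}\tilde\gamma_j,\qquad\psi_k=2^{-9\lambda\Gamma_k}.$$
Since $\Gamma_{k+1}\le2C(1+\ln(k+1))$, we have
$$(k+1)^{-1/3}\le2\psi_{k+1},\qquad\gamma_k\le2C\psi_{k+1},\qquad0\le\psi_k-\psi_{k+1}\le18\lambda\gamma_k\psi_k.\tag{7}$$

Returns from a register, output or buffer $i$ are zero. Its value keeps its initial sign, and
$$V_k(i)=V_0(i)\,2^{-\sum_{j<k}\tilde\gamma_jd_j(i)-\tilde R_0(i)+\tilde R_k(i)},\qquad\tilde R_k(i):=\sum_{j\ge k}\tilde\gamma_j\big(\mathbf 1\{i\in\mathcal D_j\}-d_j(i)\big).\tag{8}$$

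Let $R_k^F$ and $R_k^A$ be the tails, from step $k$ onward, of the noise terms that (1) contributes to $F$ and $A$. Define
$$Z=\sup_k\frac{\max\{|R_k^F|,\ |R_k^A|,\ \max_i|\tilde R_k(i)|\}}{\psi_{k+1}} .$$
By Lemma 1(b) and (7), $Z$ is almost surely finite for every $V_0$. Each state other than the idle state has $d_k(i)=O(\lambda)$. Using (2), we obtain
$$E[Z^2]=O(\lambda)\quad\text{when }V_0=V^\circ,\tag{9}$$
with a constant that does not depend on $\mathsf M$ and depends on the stepsizes only through $C$.

## APPENDIX E: ANALYSIS OF THE TRAP

The *mode* of a step is the pair consisting of the trap's action and the port. Call a mode *exceptional* if it is (bad, F) when $H\ge2$, or (good, A) when $H=1$.

**Lemma 4.** *For a sufficiently large fixed $N$, the following hold at depth $H$.*

*(a) For every $V_0$, almost surely: if $z_k\le0$ for all large $k$, then the trap chooses the good action for all large $k$.*

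*(b) Let $\zeta>0$ be sufficiently small, and then let $\lambda$ be sufficiently small. Suppose that $V_0=V^\circ$, that $Z\le\zeta$, and that the live port is used at all steps before $k$. Then $|D_k|\le5\zeta\psi_k$ and $F_k\ge1/2$.*

*Proof.*

*Step 1:* There is $\varepsilon_1>0$ with the following property. If $V\ge-\varepsilon_1$ on the trap and $F\le1+\varepsilon_1$, the bad action is chosen exactly when $D>0$.

*Proof of Step 1:* For $H=1$, the good score minus the bad score is $\alpha(2q-1)D$.

For $H\ge2$, put $Y_0=F$, $Y_j=V(y_j)$ for $1\le j<H$, and $Y_H=qF$. At any depth $H'\le H$, the plan that takes the bad action $i$ times, and then the good action if steps remain, has value
$$1-h^i+q^i\alpha^{H'}Y_{H'-i},\qquad0\le i\le H'.\tag{10}$$
The good score is the value for $i=0$, and the bad score is the minimum over $i\ge1$.

At depth $H$, the value for $i=0$ is $(1-h)F/\theta$, and it exceeds the value for $i=1$ by $q\alpha^HD$. The values for $i\ge2$ are at least $1-h^2-\varepsilon_1$. Since $1/\theta<1+h$, they exceed the good score when $\varepsilon_1$ is small.

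*Step 2:* Let $d(f)$ be the common visit probability of the clones, and let $r=d(f)/d(a)$. This ratio depends on the mode but not on $\lambda$. Put $\xi=(1-\theta)/2$. For large $N$, there is $\kappa\in(0,1)$ such that
$$\text{in nonexceptional modes:}\quad r\le\kappa\ \text{ if bad},\qquad r\ge(1-\theta/4)\kappa\ \text{ if good};\tag{11}$$
$$\text{with the live port:}\quad\tfrac15\le r\le1\ \text{ if bad},\qquad r\le\xi^2/10\ \text{ if good}.\tag{12}$$

*Proof of Step 2:* Leave aside the bad action for $H=1$. In all other cases, a trajectory that enters the cloud visits it a geometric number of times with mean $\bar n$. It therefore visits a given clone with probability $(1+o(1))\bar n/N$ as $N\to\infty$. A trajectory starting at $a$ reaches the cloud with probability $q$. From the cloud, $a$ is certain to be reached under the good action for $H\ge2$, and it is unreachable in the other two cases.

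Under the bad action for $H=1$, each transition hits a given clone with probability $(1-q)/N$ and terminates with three times that probability. The clone is thus visited with probability $1/4+o(1)$ from either entry point. The state $a$ is visited with probability $1-o(1)$.

The pairs $(d(a),d(f))/\lambda$ are therefore as follows, up to factors $1+o(1)$.

| Mode | $H\ge2$ | $H=1$ |
|---|---|---|
| (good, F) | $\big(\frac14,\ \frac{\bar n}{4N}\big)$ | $\big(\frac{\bar n}N,\ \frac{\bar n}{4N}\big)$ |
| (good, A) | $\big(\frac14,\ \frac{q\bar n}{4N}\big)$ | $\big(\frac\chi4,\ \frac{\chi q\bar n}{4N}\big)$ |
| (bad, A) | $\big(\frac14,\ \frac{q\bar n}{4N}\big)$ | $\big(\frac\chi4,\ \frac\chi{16}\big)$ |
| (bad, F) | $\big(\frac{\bar n}N,\ \frac{\bar n}{4N}\big)$ | $\big(\frac14,\ \frac1{16}\big)$ |

The states of weight $N^{-3}$ contribute only $O(N^{-2})$. Also, $\theta$ has a limit in $(0,1)$ as $N\to\infty$. Take $\kappa=(1+\theta/4)q\bar n/N$ for $H\ge2$, and $\kappa=(1+\theta/4)/4$ for $H=1$. The table gives (11) and (12) for large $N$, which we now fix.

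For the remaining steps, set $\hat F_k=F_k+R_k^F$ and $\hat A_k=A_k+R_k^A$. By (1), the increment of $(\hat A_k,\hat F_k)$ is exactly $\gamma_kd_k(a)$ times the *drift*
$$\big(h-A_k,\ r(1-F_k)\big)\ \text{ if bad},\qquad\big(-A_k,\ -rF_k\big)\ \text{ if good}.\tag{13}$$
The factor $d_k(a)/\lambda$ lies between two positive constants.

*Step 3:* Part (a) holds.

*Proof of Step 3:* Lemma 1(a) gives $V_k\ge-o(1)$ and $F_k\le1+o(1)$, so Step 1 applies for large $k$. When also $z_k\le0$, equation (6) excludes the exceptional mode. Define
$$W=\max\{W^{(1)},W^{(2)}\},\qquad W^{(1)}=\hat F-\kappa\hat A,\qquad W^{(2)}=(1-\kappa)\hat F+\kappa\theta/2 .$$
Note that $W^{(1)}-W^{(2)}=\kappa(\hat F-\hat A-\theta/2)$, and that all increments tend to zero.

Suppose that $W_{k+1}=W^{(1)}_{k+1}$. Then $F_k-A_k\ge\theta/2-o(1)$, and in particular $F_k>0$. If the action is bad, then $F_k-A_k>\theta$, and (11) bounds the drift of $W^{(1)}$ by
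$$r(1-F_k)-\kappa(h-A_k)\le\kappa(1-h-\theta)+o(1).$$
If the action is good, the drift is
$$-rF_k+\kappa A_k\le-\kappa(F_k-A_k)+\kappa\theta F_k/4\le-\kappa\theta/4+o(1).$$
Both bounds are eventually negative and bounded away from zero.

Suppose instead that $W_{k+1}=W^{(2)}_{k+1}>\theta/2$. Then $F_k-A_k\le\theta/2+o(1)$, so the action is good. Also $F_k\ge\theta/2-o(1)$. The drift $-(1-\kappa)rF_k$ of $W^{(2)}$ is again negative and bounded away from zero.

Thus, for some $c>0$ and all large $k$,
$$W_{k+1}\le\max\{\theta/2,\ W_k-c\gamma_k\}.$$
Eventually $W_k\le\theta/2$, which gives $\hat F_k\le\theta/2$. Hence $D_k<0$ for all large $k$.

*Step 4:* Part (b) holds.

*Proof of Step 4:* Consider the segment
$$\Sigma=\{(A,F):\ F-A=\theta,\ \ 1-\xi\le F\le1\},$$
on which $\xi\le A\le2\xi$. The initial point is its upper endpoint. With the live port, (12) and (13) show that the drift of $D$ on $\Sigma$ is
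$$r(1-F)-(h-A)\le1-h-\theta<0\ \text{ if bad},\qquad A-rF\ge\xi-\xi^2/10>0\ \text{ if good}.$$
Let $U=F-\xi A/10$, and let $U_*$ be its value at the lower endpoint $(\xi,1-\xi)$. At that endpoint the drift of $U$ is
$$r\xi-\xi(h-\xi)/10>0\ \text{ if bad},\qquad\xi^2/10-r(1-\xi)>0\ \text{ if good}.$$
These four inequalities hold with a fixed margin in neighborhoods of the segment and the endpoint, respectively.

Define $\hat D$ and $\hat U$ from $\hat A$ and $\hat F$. We prove by induction that, for $j\le k$,
$$|\hat D_j|\le3\zeta\psi_j,\qquad\hat F_j\le1+2\zeta,\qquad\hat U_j\ge U_* .\tag{14}$$
These inequalities hold at $j=0$ for small $\zeta$. Suppose that they hold at some $j<k$. They place $(A_j,F_j)$ within $O(\zeta)$ of $\Sigma$. Since $V_j\ge0$, Step 1 applies. By (7), for small $\lambda$ each of $\hat D,\hat F,\hat U$ changes by at most $\zeta\psi_{j+1}/2$ in this step, and $\psi_j\le\frac54\psi_{j+1}$.

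If $|\hat D_j|\le2\zeta\psi_j$, these bounds give $|\hat D_{j+1}|\le3\zeta\psi_{j+1}$. Otherwise $D_j$ has the same sign as $\hat D_j$, and the drift points toward zero. For a constant $c>0$ independent of $\zeta$ and $\lambda$, we then have
$$|\hat D_{j+1}|\le3\zeta\psi_j-c\lambda\gamma_j\le3\zeta\psi_{j+1},$$
where the last inequality follows from (7) if $54\zeta\le c$.

If $\hat F_j\ge1+\zeta$, then $F_j\ge1$ and $\hat F$ does not increase. If $\hat U_j\le U_*+\zeta$, the point is within $O(\zeta)$ of the lower endpoint and $\hat U$ increases. In the other cases, one step is too small to violate the last two inequalities in (14). This completes the induction.

Finally, (14) gives $|D_k|\le5\zeta\psi_k$ and $F_k\ge(1+\theta)/2-O(\zeta)\ge1/2$. ∎

## APPENDIX F: PROOF OF THEOREM 2

Let $m_k$ be the controller's action at step $k$. Appendix D gives the following visit probabilities:
$$\begin{aligned}
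d_k(x_i)/\lambda&=6+\eta\big(3+v_i(m_k)\big)+\eta\,\mathbf 1\{x_i\text{ is probed}\}\le6.1,\\
d_k(b_i)/\lambda&\ge10,\\
d_k(o_2)/\lambda&\in[8.1,\ 8.11],\\
d_k(o_1)/\lambda&\le8.01\ \text{ if }m_k\text{ is legal},\qquad d_k(o_1)/\lambda\ge8.25\ \text{ otherwise}.
\end{aligned}\tag{15}$$
Steps 1–4 concern depth $H$. In Steps 1 and 2, assume that the register values are positive.

*Step 1:* Put $\beta_k=\max_i|V_k(b_i)|/V_k(x_0)$. If $\beta_k=0$, then $m_k$ is a $0$-reading of $u(V_k)$. For small $\beta_k$, it is an $O(\beta_k)$-reading, with a constant that may depend on $\mathsf M$.

*Proof of Step 1:* The score of action $m$, divided by $\alpha^H$, is
$$\eta\sum_{i=0}^8V_k(x_i)+\frac{\eta}{S^*}S(m,V_k),$$
plus a buffer term of absolute value at most $\beta_kV_k(x_0)$. The $(i,j)$ term of (5) is
$$\operatorname{sgn}(m_i-j)\,V_k(x_0)\big(2^{\,j-u_i(V_k)}-1\big).$$
A $0$-reading minimizes all these terms at once. Compare $m_k$ with such a reading. If coordinate $i$ of $m_k$ lies on the wrong side of the threshold $j$, then
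$$\big|2^{\,j-u_i(V_k)}-1\big|\le S^*\beta_k/\eta .$$
Both claims follow.

*Step 2:* Put $t_k=\eta\lambda\Gamma_k$. For $t\in[t_k,t_{k+1})$, define
$$u_i(t)=u_i(V_k)+\tilde R_k(x_i)-\tilde R_k(x_0)+(t-t_k)v_i(m_k).$$
This function is continuous at $t_{k+1}$ if no register is probed at step $k$. Moreover,
$$\|u(t)-u(V_k)\|_\infty\le(2Z+C\lambda)e^{-t}.\tag{16}$$

*Proof of Step 2:* By (8), the quantity $u_i(V_k)+\tilde R_k(x_i)-\tilde R_k(x_0)$ has increment $\tilde\gamma_k(d_k(x_i)-d_k(x_0))$. If no register is probed, (15) makes this equal to $(t_{k+1}-t_k)v_i(m_k)$. This proves continuity. By (7), the left side of (16) is at most $(2Z+C\lambda)\psi_{k+1}$, and $\psi_{k+1}=2^{-9t_{k+1}/\eta}\le e^{-t}$.

*Step 3:* Part (a) holds.

*Proof of Step 3:* Fix any $V_0$, and work on the event of probability one where $Z<\infty$ and Lemma 1(a) holds. We claim that $z_k\le0$ for all large $k$. If any value on $X\cup\{o_1\}$ is initially nonpositive, this follows from the preservation of signs. So suppose that all of them are positive.

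By (8) and (15), $V_k(o_2)/V_k(x_i)\to0$ for every register. Registers are therefore probed only finitely often. The same equations give
$$\beta_k=O(2^{-3\lambda\Gamma_k})=O(e^{-t_{k+1}}).$$
By Steps 1 and 2, a final segment of $u(t)$ is an $\varepsilon$-path for some finite, random $\varepsilon$. Since $\mathsf M$ halts, Lemma 3(a) gives
$$\sum_{k:\ m_k\text{ legal}}\tilde\gamma_k<\infty .$$
Equations (8) and (15) now give $V_k(o_1)/V_k(o_2)\to0$, which proves the claim.

By Lemma 4(a), the trap eventually chooses only the good action. From then on, $J^{\mu_k}$ is zero everywhere except possibly at the switch. By Lemma 1(a), all values other than that of the switch tend to zero. The score of each switch action then tends to its immediate cost, so the switch eventually uses only port F. The policies are eventually optimal, and $V_k\to J^*$.

*Step 4:* Part (b) holds.

*Proof of Step 4:* Fix $\zeta<\min\{\eta/10,\varepsilon_0/4\}$ small enough for Lemma 4(b). Then choose $\lambda$ small enough for that lemma and for $C\lambda\le\varepsilon_0/2$. By (9), we can also ensure that the probability of $Z>\zeta$, plus the $O(\lambda)$ loss from the stepsize reduction in Appendix D.4, is at most $\delta$. These choices do not depend on $\mathsf M$.

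On the event $Z\le\zeta$, we prove by induction that the live port is always used. Suppose that it has been used before step $k$. No register has then been probed, and the buffer values are identically zero. By Steps 1 and 2, $u(t)$ is an $\varepsilon_0$-path on $[0,t_{k+1})$ that starts within $\varepsilon_0$ of $u^\circ$. Since $\mathsf M$ does not halt, Lemma 3(b) shows that $m_0,\dots,m_k$ are legal.

By (15), at each earlier step the visit probabilities of $o_1$ and of the registers were at most that of $o_2$, which was at most $9\lambda$. Equation (8) gives
$$V_k(o_2)\ge\tfrac14\,2^{-2\zeta}\psi_k\ge\psi_k/8,\qquad\frac{\min\{V_k(o_1),\ \min_iV_k(x_i)\}}{V_k(o_2)}\ge4\cdot2^{-4\zeta}\ge2 .$$
Hence $z_k=V_k(o_2)\ge\psi_k/8$. Lemma 4(b) now gives
$$|D_k|\le5\zeta\psi_k<\eta\psi_k/2\le4\eta z_k .$$
By (6), the live port is used at step $k$, which completes the induction.

Lemma 4(b) yields $\|V_k-J^*\|_\infty\ge F_k\ge1/2$ for every $k$. The bad action must be used infinitely often, since otherwise Lemma 1(a) would give $F_k\to0$. Whenever it is used, the policy has value 1 at every clone, while the optimal value is 0.

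*Step 5:* Part (c) holds.

*Proof of Step 5:* Here $H\ge2$ and $H'\le H-1$. By (10), the good action is chosen exactly when
$$\alpha^{H'}\big(Y_{H'}-q^iY_{H'-i}\big)\le1-h^i\qquad\text{for }1\le i\le H'.\tag{17}$$
By Lemma 1(a), eventually $V_k\ge-(1-h)$. Suppose that the good action is chosen at such a step, so that all returns in the trap are zero.

If $y_{H'}$ is not visited, then neither is any clone or any $y_j$ with $j<H'$, and (17) is unchanged. If it is visited, $Y_{H'}$ is multiplied by $1-\gamma_k$, while each $Y_{H'-i}$ becomes at least $(1-\gamma_k)Y_{H'-i}-\gamma_k(1-h)$. The new left side of (17) is then at most
$$(1-\gamma_k)(1-h^i)+\gamma_k(1-h)\le1-h^i .$$
So once the good action is chosen at a sufficiently late step, it is chosen forever.

If this never happened, the bad action would eventually be chosen forever. Lemma 1(a) would give $Y_0\to1$ and $Y_j\to q\alpha^{H-j}$ for $1\le j<H$. The values in (10) would tend to $q\alpha^H$ for $i=0$, to $1-h^i+h^iq\alpha^H$ for $0<i<H'$, and to $1$ for $i=H'$. The first limit is strictly the smallest, a contradiction.

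Thus the trap eventually chooses only the good action, and the last paragraph of Step 3 applies at depth $H'$ as well. ∎
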